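# A Short Proof for Dynamic Fair Division with Partial Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Indivisible items arrive online and must be divided among $n$ additive agents, who reveal only how a new item ranks against items they already own. Benadè, Halpern and Psomas proved that if values are i.i.d. from an unknown continuous distribution on $[0,1]$, then a single algorithm is envy-free and $(1-\varepsilon)$-welfare-maximizing with high probability, for every $\varepsilon>0$. Here $n$ and the distribution are fixed as the number of items grows. We give a short, self-contained proof of this theorem. It replaces quantile estimation and comparison with an ideal algorithm by an exact identity and a variance bound. The same viewpoint gives short proofs of envy-freeness with constant-factor efficiency for one-item memory, and for independent agents with different continuous distributions.

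## 1 Introduction

A food bank has to place each donation as it comes in. A recipient may be unable to put a number on a delivery, yet able to say whether it is better than last week's. Benadè, Halpern and Psomas [BHP22] showed that such comparisons suffice in the long run. For continuous i.i.d. values, their algorithm eliminates envy and loses a vanishing fraction of the optimal welfare. It periodically hands each agent a sample of items, and then gives each new item to the agent who ranks it highest against her sample.

Their analysis treats ranks as noisy estimates of quantiles, and so it has to control the noise. We ask: *can the ranks be analyzed directly?*

### 1.1 Our Contribution

We reprove the main theorem of [BHP22] (their Theorem 5, our Theorem 3), with the same assumptions and conclusion. The original proof has three parts:

1. An ideal algorithm that sees quantiles is envy-free by a linear margin.
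2. The samples become accurate enough that the real algorithm deviates from the ideal one on only $o(T)$ of the first $T$ items. Four kinds of deviation are bounded separately.
3. The guarantees survive these deviations.

We use one observation instead. Fix an agent, and look up everyone's reported rank in *her* sorted list of values. If the ranks are distinct, the $n$ numbers we find are exactly $n$ independent draws from her distribution, and the item goes to the largest. So there is no estimation error to bound. The sample needs to be large only so that equal ranks are rare. The complete proof is in Sections 3 and 4, and uses no tail bound beyond Markov's and Chebyshev's inequalities.

Sections 5 and 6 are not needed for the main theorem. They recover the other two guarantees of [BHP22], again for continuous values in $[0,1]$ and with high probability.

- With i.i.d. values and one item of memory per agent, a simpler algorithm than theirs is envy-free and obtains a $1-1/e$ fraction of the optimal welfare. Their Theorem 9 gives $(1-1/e)^2-\varepsilon$.
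- With independent, non-identical agents, we obtain envy-freeness and a $1-1/e$ approximation to Pareto efficiency, or $(1-1/e)^2\approx 0.40$ with one item of memory. Their Theorem 13 gives $1/e-\varepsilon$ in both cases.

Theorem numbers and constants refer to the conference version [BHP22]. We do not treat its impossibility results, or the correlated values considered in the journal version [BHP25].

### 1.2 Related Work

Dickerson et al. [DGK+14] showed that welfare maximization is envy-free with high probability for random values. Like [BHP22], we follow their plan of finding a gap in expectation for one item and then applying concentration. Kurokawa et al. [KPW16] handle non-identical agents by maximizing quantiles. Bai and Gölz [BG22] observe that, under round robin, an agent's envy is distributed as if all agents shared her distribution. Our Lemma 1 is in the same spirit. Recent work on truthful mechanisms [HPZ26] also argues by counting deviations from an ideal allocation, and connects fair division to prophet inequalities.

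Our probabilistic ingredients are classical: the independence of ranks and order statistics [HŠ67], and the comparison of sampling with and without replacement [Fre77]. Fixing a pool of values and randomizing which one is the real value is familiar from prophet inequalities with samples [Wan18]. The threshold in Section 5, the best of $n-1$ samples, is taken from Correa et al. [CDFS19]. They use it to obtain a $1-1/e$ prophet inequality.

## 2 Preliminaries

There are $n\ge2$ agents. Item $t=1,2,\dots$ arrives in round $t$ and is allocated at once and permanently. Agent $i$ has value $v_{i,t}$ for it, and $v_i(S)=\sum_{t\in S}v_{i,t}$. Her bundle after $T$ rounds is $A_i^T$.

All values are independent, and $v_{i,t}\sim D_i$, where $D_i$ is an unknown continuous (that is, atomless) distribution on $[0,1]$. This is the *non-i.i.d. model*. The *i.i.d. model* is the special case $D_1=\dots=D_n$.

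**Ordinal information.** The algorithm never sees values and does not know $T$. It may ask an agent for the position of the fresh item in her ranking of that item together with some items she already owns. Position 1 is best.

**Fairness and efficiency.** An allocation $A$ is *envy-free* if $v_i(A_i)\ge v_i(A_j)$ for all $i,j$. Its welfare is $\mathrm{sw}(A)=\sum_i v_i(A_i)$. It is *$\alpha$-welfare-maximizing* if $\mathrm{sw}(A)\ge\alpha\,\mathrm{OPT}_T$, where $\mathrm{OPT}_T=\sum_{t\le T}\max_i v_{i,t}$. It is *$\alpha$-Pareto optimal* ($\alpha$-PO) if no allocation $A'$ has $v_i(A_i')\ge v_i(A_i)/\alpha$ for all $i$, with at least one inequality strict.

**Asymptotics.** As in [BHP22], $n$ and the distributions are fixed. A property holds *with high probability* if its probability at time $T$ tends to 1 as $T\to\infty$. Limits of random variables are in probability.

## 3 Ranks and Epochs

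Both lemmas in this section hold in the non-i.i.d. model. For an agent $i$, let $Z_1,\dots,Z_n$ be independent draws, all from $D_i$, and define
$$M_i=\mathbb E\big[\max_h Z_h\big]>0,\qquad c_{ij}=\mathbb E\big[Z_i\cdot\mathbb I[Z_j=\max_h Z_h]\big].$$
By symmetry, $\mathbb E\big[Z_j\cdot\mathbb I[Z_j=\max_h Z_h]\big]=M_i/n$ for every $j$. If $j\ne i$, then $Z_i<Z_j$ almost surely on the event that $Z_j$ is the maximum, and this event has probability $1/n$. Hence
$$c_{ii}=M_i/n>c_{ij}\qquad\text{for all } j\ne i. \tag{1}$$

The first lemma says that distinct ranks reproduce these numbers exactly.

**Lemma 1.** *Fix an item $t$ and sets $S_1,\dots,S_n$, each consisting of $m-1$ other items. Let $R_h$ be the position of $t$ in agent $h$'s ranking of $S_h\cup\{t\}$. Let $\mathcal E$ be the event that $R_1,\dots,R_n$ are pairwise distinct. Then $\Pr[\mathcal E]\ge1-n^2/m$, and for all agents $i,j$,*
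$$\mathbb E\big[v_{i,t}\cdot\mathbb I[\mathcal E\text{ and }R_j=\min_h R_h]\big]=c_{ij}\Pr[\mathcal E].$$

*Proof.* Let $Y_1>\dots>Y_m$ be agent $i$'s values for $S_i\cup\{t\}$, sorted. These values are i.i.d., so given the list $Y$, item $t$ is equally likely to be in each position. The same holds for every agent, and different agents' values are independent. Therefore
$$R_1,\dots,R_n\text{ are i.i.d. uniform on }\{1,\dots,m\}\text{ and independent of }Y. \tag{2}$$
Any two ranks coincide with probability $1/m$, so a union bound gives the first claim.

For the second, assume $\Pr[\mathcal E]>0$ and condition on $\mathcal E$. Put $Z_h=Y_{R_h}$ for every agent $h$. By (2), the vector $(Z_1,\dots,Z_n)$ is obtained by making $m$ independent draws from $D_i$ and then picking $n$ of them in turn, uniformly without replacement. So it is a vector of $n$ independent draws from $D_i$. Moreover, $Z_i=v_{i,t}$, and $R_j$ is the smallest rank exactly when $Z_j$ is the largest entry. The conditional expectation is therefore $c_{ij}$. ∎

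Items ranked against the same sample are allocated in a dependent way. Discarding the sample from time to time is enough to restore a law of large numbers.

**Lemma 2.** *Fix $b\ge1$ and split the rounds into consecutive epochs of deterministic lengths $\ell_k=\Theta(k^b)$. Let $U_1,U_2,\dots$ be random variables in $[0,1]$ such that the blocks $(U_t)_{t\in\text{epoch }k}$, for $k\ge 1$, are independent. Then $\frac1T\sum_{t\le T}(U_t-\mathbb E[U_t])\to0$.*

*Proof.* If round $T$ lies in epoch $K$, then $T=\Theta(K^{b+1})$. Epoch $k$, even if unfinished, contributes a number in $[0,\ell_k]$ to $\sum_{t\le T}U_t$. The variance of this sum is thus at most $\sum_{k\le K}\ell_k^2=O(K^{2b+1})=o(T^2)$. Apply Chebyshev's inequality. ∎

## 4 Unbounded Memory in the i.i.d. Model

The following algorithm is due to [BHP22]. Our proof does not require tuning the phase lengths, so we allow any fixed integers $1\le a<b$ as exponents.

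> **Algorithm 1.** For each epoch $k=1,2,\dots$:
>
> *Sampling phase ($nk^a$ items).* Deal the items to the agents in a fixed cyclic order. Let $S_h^k$ be the set of $k^a$ items dealt to agent $h$.
>
> *Ranking phase ($k^b$ items).* For each item $t$, ask every agent $h$ for its position in $S_h^k\cup\{t\}$. Give it to an agent who reports the smallest position, breaking ties arbitrarily.

**Theorem 3** ([BHP22, Theorem 5]). *In the i.i.d. model, for every continuous distribution on $[0,1]$ and every $\varepsilon>0$, Algorithm 1 is envy-free and $(1-\varepsilon)$-welfare-maximizing with high probability.*

*Proof.* Call an item *clean* if it arrives in a ranking phase and its $n$ reported positions are distinct. Let $N_T$ be the number of items among the first $T$ that are not clean. The sets $S_h^k$ are deterministic, so Lemma 1 applies to each ranking item of epoch $k$, with $m=k^a+1$.

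If $T$ lies in epoch $K$, then $T=\Theta(K^{b+1})$, and there have been $O(K^{a+1})=o(T)$ sampling items. A ranking item of epoch $k$ fails to be clean with probability at most $n^2/k^a$, which tends to 0. Thus $\mathbb E[N_T]=o(T)$, and $N_T/T\to0$ by Markov's inequality.

Fix agents $i,j$ and let $U_t=v_{i,t}\cdot\mathbb I[t\text{ is clean and goes to }j]$. Whatever the tie-breaking rule, $U_t$ depends only on the values in its own epoch, so Lemma 2 applies. By the definition of $U_t$ and by Lemma 1, respectively,
$$0\le v_i(A_j^T)-\sum_{t\le T}U_t\le N_T\qquad\text{and}\qquad\sum_{t\le T}\mathbb E[U_t]=c_{ij}\,\big(T-\mathbb E[N_T]\big).$$
It follows that
$$v_i(A_j^T)/T\to c_{ij}. \tag{3}$$
There are finitely many pairs $i,j$, so (1) and (3) give envy-freeness with high probability.

So far we have not used that the distributions are identical. When they are, all the $M_i$ equal a common $M>0$, and (1) and (3) give $\mathrm{sw}(A^T)/T\to M$. The weak law of large numbers gives $\mathrm{OPT}_T/T\to M$ as well. Hence $\mathrm{sw}(A^T)/\mathrm{OPT}_T\to1$. ∎

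## 5 Bounded Memory in the i.i.d. Model

Suppose now that each agent remembers just one of her items, and can compare the fresh item only with that one. When she receives the fresh item, the algorithm may store it in place of the old one.

In [BHP22], the algorithm runs repeated tests to find each agent an item whose quantile is close to $1-1/n$. We skip the tests and store the best of $n-1$ items, as in [CDFS19]. A fresh item beats it with probability exactly $1/n$.

> **Algorithm 2.** For each epoch $k=1,2,\dots$:
>
> *Sampling phase ($n(n-1)$ items).* Give each agent in turn $n-1$ items. The first overwrites her memory. Each later one replaces the stored item if she prefers it.
>
> *Ranking phase ($k$ items).* An agent *claims* the fresh item if she prefers it to her stored item. Give it to a uniformly random claimant, or to a uniformly random agent if nobody claims it. Memories do not change.

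**Theorem 4.** *In the i.i.d. model, for every continuous distribution on $[0,1]$, Algorithm 2 is envy-free and $(1-1/e)$-welfare-maximizing with high probability.*

The proof, in Appendix A, again consists of an exact computation for one item followed by Lemma 2.

## 6 The Non-i.i.d. Model

Our arguments for envy-freeness look at one agent's values at a time, so they already cover non-identical agents. For efficiency we use, as [BHP22] do, that every allocation leaves some agent with at most $T/n$ items. The proof is in Appendix B.

**Theorem 5.** *In the non-i.i.d. model, for all continuous distributions $D_1,\dots,D_n$ on $[0,1]$, the following hold with high probability. Algorithm 1 is envy-free and $(1-1/e)$-PO, and Algorithm 2 is envy-free and $(1-1/e)^2$-PO.*

## 7 Conclusion

Conditioned on distinct ranks, giving an item to the best rank looks to each agent exactly like welfare maximization among $n$ copies of herself. This one fact accounts for both the fairness and the efficiency of Algorithm 1. It relies on independence across agents, and it would be interesting to find a similar identity for the correlated values of [BHP25].

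# Appendix

Throughout, let $p=1-(1-1/n)^n$. Note that $p>1-1/e$.

## A Proofs Deferred from Section 5

### A.1 Proof of Theorem 4

We allow non-identical distributions until the last step. Fix an agent $i$ and a ranking item $t$. Apply (2) with $m=n$, where $S_h$ is the set of items that agent $h$ received in the current sampling phase. Agent $h$ claims $t$ exactly when $R_h=1$. So the agents claim independently, each with probability $1/n$, and somebody claims with probability $p$.

Recall that $v_{i,t}=Y_{R_i}$. Given the set of claimants, its mean is $\mathbb E[Y_1]=M_i$ if $i$ claims. Otherwise its mean is
$$L_i=\frac{\mathbb E[Y_2+\dots+Y_n]}{n-1},\qquad\text{where } 0\le L_i<M_i.$$
The recipient is determined by the set of claimants and fresh randomness, and by symmetry is uniformly distributed. Therefore
$$d_{ij}:=\mathbb E\big[v_{i,t}\cdot\mathbb I[j\text{ receives }t]\big]=\frac{L_i}{n}+(M_i-L_i)\Pr[i\text{ claims and }j\text{ receives }t].$$
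This does not depend on the ranking item $t$.

For $j=i$, the last probability is $p/n$ by symmetry. For $j\ne i$, the event implies that $j$ claims and receives $t$, which has probability $p/n$. It also excludes the case that $j$ is the only claimant, which has positive probability. So its probability is strictly less than $p/n$. Thus
$$d_{ii}\ge pM_i/n\qquad\text{and}\qquad d_{ii}>d_{ij}\quad\text{for all }j\ne i. \tag{4}$$

The epochs are independent and have lengths $\Theta(k)$. Only $O(\sqrt T)$ of the first $T$ items are sampling items. Lemma 2, applied to $U_t=v_{i,t}\cdot\mathbb I[j\text{ receives }t]$, therefore gives
$$v_i(A_j^T)/T\to d_{ij}. \tag{5}$$
By (4), the allocation is envy-free with high probability. In the i.i.d. model, $\mathrm{OPT}_T/T\to M$, so $\mathrm{sw}(A^T)/\mathrm{OPT}_T\to\sum_i d_{ii}/M\ge p>1-1/e$. ∎

## B Proofs Deferred from Section 6

### B.1 Proof of Theorem 5

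Statements (1), (3), (4) and (5) were proved for non-identical distributions. Hence both algorithms are envy-free with high probability.

For efficiency, let $X\sim D_i$ and choose $\theta_i\ge0$ with $\Pr[X>\theta_i]=1/n$. Put
$$H_i=\mathbb E[X\mid X>\theta_i]=\theta_i+n\,\mathbb E[(X-\theta_i)^+]>0.$$
Among $n$ independent draws from $D_i$, some draw exceeds $\theta_i$ with probability $p$. Given this, the first such draw has mean $H_i$. This yields the standard bound $M_i\ge pH_i$.

Every set $B$ of at most $T/n$ of the first $T$ items satisfies
$$v_i(B)\le W_i^T:=\frac{\theta_iT}{n}+\sum_{t\le T}(v_{i,t}-\theta_i)^+,$$
and $W_i^T/T\to H_i/n$ by the weak law of large numbers. Under Algorithm 1, (1) and (3) show that $v_i(A_i^T)/W_i^T$ converges to $M_i/H_i\ge p$. Under Algorithm 2, (4) and (5) show that it converges to a limit of at least $p^2$.

Let $\alpha=1-1/e$ for Algorithm 1 and $\alpha=(1-1/e)^2$ for Algorithm 2. Since $p>1-1/e$, with high probability $W_i^T<v_i(A_i^T)/\alpha$ for all $i$. On this event, consider any allocation $A'$. It gives some agent $i$ at most $T/n$ items, and for that agent
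$$v_i(A_i')\le W_i^T<v_i(A_i^T)/\alpha.$$
Hence $A^T$ is $\alpha$-PO. ∎
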